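\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\Aut}{{\rm Aut}}
\newcommand{\dis}{{\rm dis}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cG}{{\cal G}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bE}{{\bf E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fe}{\varphi}
\newcommand{\ov}{\overline}
\newcommand{\sse}{\subseteq}

\begin{document}

\title{On symmetries of optimal algorithms\\ for multiplication of large matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider bilinear algorithms for multiplication of complex $n\times n$
matrices, as $n\to\infty$. We show that an optimal algorithm has at most
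$2^{n^{o(1)}}$ automorphisms, modulo a torus of dimension $n^{o(1)}$ that
fixes all its terms. More generally, among algorithms that use at most $n^3$
multiplications, and at most $\Delta$ more than the optimum, the logarithm of
the number of automorphisms is at most $n^{o(1)}(1+\Delta/n^2)$. This is sharp,
up to the factor $n^{o(1)}$, for every $\Delta\geq 3n^2$ in this range. The proof
does not require knowing the optimum. It uses the recent estimate
$\omega\leq9/4$ for the exponent of matrix multiplication and, through a theorem
on nilpotent subgroups, the classification of finite simple groups.
\end{abstract}

\paragraph{1. Algorithms and their automorphisms.} All spaces in this text
are over $\C$, and logarithms are to base $2$. Let $e_{ij}$ denote the matrix
units. Multiplication of an $l\times m$ matrix by an $m\times p$ matrix is
described by the tensor
$$ S(l,m,p)=\sum_{i\leq l,\ j\leq m,\ k\leq p} e_{ij}\otimes e_{jk}\otimes e_{ki}\,. $$
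Its rank is denoted by $R(l,m,p)$, and we put $R(n)=R(n,n,n)$. Strassen
\cite{Strassen} found that $R(2)\leq7$. The {\em exponent} $\omega$ is defined
by $R(n)=n^{\omega+o(1)}$.

An {\em algorithm} for $n\times n$ matrices is a finite set $\cA$ of nonzero
decomposable tensors $a\otimes b\otimes c$, called its {\em terms}, whose sum is
$S(n,n,n)$. Its {\em length} $r=|\cA|$ is the number of multiplications it uses.
We call
$$ \Delta(\cA)=r-R(n) $$
the {\em excess} of $\cA$. The algorithm is {\em optimal} if its excess is zero.

Following Burichenko \cite{Bur14}, let $\Aut(\cA)$ be the group of those linear
automorphisms of $M_n\otimes M_n\otimes M_n$ that preserve the set of
decomposable tensors and map $\cA$ onto itself. This is an algebraic group, and
it may be infinite. For instance, a large torus fixes every term of the usual
algorithm. So we measure it by
$$ s(\cA)=\dim\Aut(\cA)+\log|\Aut(\cA):\Aut(\cA)^0|\,, $$
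where the superscript $0$ denotes the identity component. If $\Aut(\cA)$ is
finite, its order is $2^{s(\cA)}$. In any case $\Aut(\cA)^0$ is a torus fixing
every term (see paragraph~5), so the group of permutations induced on the terms
has order at most $2^{s(\cA)}$.

\paragraph{2. Motivation and results.} It was shown in \cite{Bur14} that the
Strassen algorithm has automorphism group $S_3\times S_3$. It was proposed there
that the unknown optimal algorithm for $3\times3$ matrices has a large group too,
and that one should impose such a group when searching for it. The idea of using
symmetry was developed in \cite{Bur15,CILO,BILR,GM16}, and it has produced new
algorithms of small formats \cite{MP}.

Very symmetric algorithms exist for all sizes. Grochow and Moore
\cite{GM16,GM17} extended the Strassen algorithm to an $S_{n+1}$-invariant
algorithm of length $n^3-n+1$. According to \cite{Bur15}, Pan's algorithm for
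$n=2m$, of length $n^3/3+O(n^2)$, has the group $S_m\times Z_2\times S_3$. These
algorithms are cubic. The non-existence results known to us concern small
formats. For example, no algorithm of length $\leq23$ for $3\times3$ matrices is
invariant under a certain group $S_4\times S_3$ \cite{Bur22}; see also
\cite{Yang}.

Thus two questions arise:
\begin{itemize}
\item how large can the automorphism group of an {\em optimal} algorithm be?
\item how many additional multiplications does a larger group cost?
\end{itemize}
Our answer to the first question is the following.

\begin{theorem} \label{th:opt}
For every $\eps>0$ and all sufficiently large $n$, every optimal algorithm $\cA$
for complex $n\times n$ matrices satisfies $s(\cA)\leq n^\eps$.
\end{theorem}

In particular, for fixed $\eps>0$ and large $n$, no alternating group of degree
$\geq n^\eps$ is a section of the group of permutations of the terms of an
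optimal algorithm. Theorem~\ref{th:opt} is the case $\Delta=0$ of the next
statement, which answers the second question.

\begin{theorem} \label{th:main}
(1) For every $\eps>0$ and all sufficiently large $n$, every algorithm $\cA$ of
length at most $n^3$ for complex $n\times n$ matrices satisfies
$$ s(\cA)\leq n^\eps\Bigl(1+\frac{\Delta(\cA)}{n^2}\Bigr). $$

(2) If $n\geq2$ and $0\leq\Delta\leq n^3-R(n)$, there is an algorithm $\cA$ with
$\Delta(\cA)\leq\Delta$ and $s(\cA)\geq\Delta/n^2-2$.
\end{theorem}

So, beyond the first $n^{o(1)}$ bits, each bit of symmetry costs $n^{2+o(1)}$
multiplications over the optimum. Note that the inequality detects an excess as
small as $n^{2+\eps}$, although $R(n)$ itself is only known to lie between $n^2$
and $n^{9/4+o(1)}$.

The results are asymptotic. They give no explicit threshold for $n$ and say
nothing about $n=3$. They also leave room for groups of polynomial order, and for
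the group $S_3\wr S_k$ that acts on the $k$-th tensor power of the Strassen
algorithm.

The plan of the proof is as follows. In paragraphs 3--5 we reduce the problem to
showing that the weights of a diagonalizable group of automorphisms lie in a
generalized progression of small rank. Paragraph~6 contains the additive
combinatorics that we need. Paragraph~7 disposes of algorithms of length
$\geq2R(n)$. The main part is paragraphs 8 and~9. There an entropy inequality
places half of the weights of a short algorithm in a small progression, and an
exchange argument then controls the other half.

\paragraph{3. Facts about the rank.} The function $R(l,m,p)$ is symmetric, and it
is monotone and subadditive in each argument. Moreover $R(1,m,p)=mp$ and
\begin{equation} \label{f:omega}
R(l,m,p)\geq(lmp)^{\omega/3};
\end{equation}
see \cite[Ch.~14, 15]{BCS}. We shall use the estimate
\begin{equation} \label{f:94}
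\omega\leq9/4,
\end{equation}
proved in \cite{OpenAI}; another proof is given in \cite{Pass}. With other
constants, any estimate below $7/3$ would suffice.

\begin{lemma} \label{l:convex}
Fix $\eps>0$. If $n$ is large and $1\leq v\leq u\leq n$, then
$$ R(v,n,n)\geq n^{-\eps}(v/u)^{3/4}R(u,n,n). $$
\end{lemma}

{\em Proof.} The limit $\omega(a)=\lim_{n}\log_nR(\lceil n^a\rceil,n,n)$ exists
and is a convex function of $a\in[0,1]$ \cite{LR}. It is continuous by
subadditivity. The functions under the limit are monotone in $a$, so the
convergence is uniform. By (\ref{f:omega}) we have $\omega(a)\geq(a+2)\omega/3$,
with equality at $a=1$. Hence for $a<b\leq1$ convexity gives
$$ \frac{\omega(b)-\omega(a)}{b-a}\leq\frac{\omega(1)-\omega(a)}{1-a}
\leq\frac\omega3\leq\frac34\,. $$
Take $a=\log_nv$ and $b=\log_nu$. \hfill $\square$

\paragraph{4. Weights, orbits and boxes.} From now on $\cA$ is an algorithm of
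length $r\leq n^3$, where $n\geq2$. The group $GL_n^3$ preserves $S(n,n,n)$ under
the action
$$ a\otimes b\otimes c\mapsto g_1ag_2^{-1}\otimes g_2bg_3^{-1}\otimes g_3cg_1^{-1}. $$
Let $G\leq GL_n^3$ be the stabilizer of $\cA$. By the description of the isotropy
group of $S(n,n,n)$ (see the main theorem of \cite{BurIso}), the image of $G$ has
index at most $6$ in $\Aut(\cA)$. The kernel consists of the triples of scalar
matrices.

Let $A\leq G$ be a diagonalizable subgroup. After a change of bases, $A$ consists
of triples of diagonal matrices. Their diagonal entries are characters
$$ \alpha_1,\ldots,\alpha_n;\qquad \beta_1,\ldots,\beta_n;\qquad
\gamma_1,\ldots,\gamma_n $$
of $A$. We call them the {\em three lists} of weights, and write the group
$\Lambda$ that they generate additively. The matrix units $e_{ij}$, $e_{jk}$,
$e_{ki}$ in the three factors have weights $\alpha_i-\beta_j$,
$\beta_j-\gamma_k$, $\gamma_k-\alpha_i$, respectively. The weights of a matrix or
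a tensor are the weights of the basis elements occurring in it. A cyclic shift of
the factors permutes the lists cyclically, so a statement proved for one list
holds for all three.

For a nonzero tensor $t$ with finite $A$-orbit, let $L(t)\leq\Lambda$ be the
subgroup generated by its weights. The stabilizer of $t$ is the common kernel of
these characters. By duality for finite abelian groups, the orbit has exactly
$|L(t)|$ elements.

Let $O\sse\cA$ be an $A$-orbit and $t=a\otimes b\otimes c\in O$. Then $L_O=L(t)$
does not depend on $t$, and
$$ |L_O|=|O|\leq r,\qquad \sum_O|L_O|=r. $$
The difference of two weights of $a$ is a difference of two weights of $t$. So all
weights of $a$ lie in one coset $x_O+L_O$. Similarly all weights of $b$ lie in
one coset $y_O+L_O$.

For $I,J,K\sse\{1,\ldots,n\}$ let $\pi=\pi_{IJK}$ be the projection that keeps
the $I\times J$, $J\times K$ and $K\times I$ submatrices in the three factors. It
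commutes with $A$ and takes $S(n,n,n)$ to a copy of $S(|I|,|J|,|K|)$. If
$\pi t\ne0$, then $L(\pi t)\leq L_O$, and $\pi$ maps $O$ onto the orbit of
$\pi t$. Collecting equal summands, we get
\begin{equation} \label{f:proj}
R(|I|,|J|,|K|)\leq\sum_{O:\ \pi t\ne0}|L(\pi t)|\,,
\end{equation}
where one term $t$ is chosen in each orbit.

Next we fix some additive terminology. A {\em box of size} $d$, or a
{\em $d$-box}, in an abelian group is a set
$$ Q=\{c_1f_1+\ldots+c_df_d\mid c_i\in\Z,\ |c_i|\leq2^d\}, $$
where the $f_i$ are arbitrary elements. We write $kQ$ for the sum of $k$ copies
of $Q$. The following facts are immediate, and will be used without reference.
\begin{itemize}
\item The sum of a $d$-box and a $d'$-box lies in a $(d+d')$-box. If $Q$ is a
$d$-box, then $kQ$ lies in a $(d+\lceil\log k\rceil)$-box, and a translate of $Q$
lies in a $(d+1)$-box.
\item A subgroup $L$ of order $\leq r$ lies in a $\lceil\log r\rceil$-box. If $L$
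is generated by elements of a set $P$ containing $0$, then $L\sse rP$.
\end{itemize}
A set is {\em dissociated} if its elements satisfy no nontrivial relation with
coefficients $0,\pm1$. Let $\dis(M)$ be the largest cardinality of a dissociated
subset of $M$. Every element of $M$ is a combination of the elements of a maximal
dissociated subset, with coefficients $0,\pm1$. Conversely,
\begin{equation} \label{f:dis}
\dis(Q)=O(d^2)\quad\mbox{for a $d$-box $Q$.}
\end{equation}
Indeed, $q$ dissociated elements of $Q$ have $2^q$ distinct subset sums, whence
$2^q\leq(q2^{d+1}+1)^d$.

\paragraph{5. Reduction to diagonalizable groups.} Let $m(\cA)$ be the maximum of
$\dis(M)$, where $M$ is the union of the three lists of a diagonalizable subgroup
of $G$. Clearly $1\leq m(\cA)\leq3n$.

\begin{prop} \label{pr:red}
The group $G^0$ is a torus, and $s(\cA)=O(m(\cA)\log^2n)$.
\end{prop}

{\em Proof.} The connected group $G^0$ fixes every term. The first factors of the
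terms span $M_n$, and so do the second and the third factors. Hence a unipotent
element of $G^0$ acts on each $M_n$ with a spanning set of eigenvectors, that is,
trivially. It is then a triple of scalars, and so equals $1$. Thus $G^0$ is a
torus. Its dimension is the rank of the group generated by its weights, which is
at most $m(\cA)$.

Let $A\leq G$ be a finite abelian subgroup, and let $f_1,\ldots,f_m$ be a maximal
dissociated set of members of its lists. Express each member of the lists through
the $f_i$ with coefficients $0,\pm1$. These expressions define a homomorphism
$\fe$ from $(\C^\ast)^m$ to the diagonal subgroup of $GL_n^3$. The homomorphism
$\psi=(f_1,\ldots,f_m):A\to(\C^\ast)^m$ satisfies $\fe\psi(g)=g$. The torus
$(\C^\ast)^m$ acts on each basis tensor with a weight in $\Z^m$ whose entries
have absolute value at most $6$.

Among the weights of this torus that occur in the terms of $\cA$, choose a basis
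$v_1,\ldots,v_l$ of their rational span. Let $D$ be the common kernel of the
$v_i$. Then $D^0$ fixes every term, so $\fe(D^0)\leq G^0$. The index $|D:D^0|$ is
the greatest common divisor of the $l\times l$ minors of the matrix
$(v_1,\ldots,v_l)$, so it is at most $(6m)^m$. Each $v_i\psi$ belongs to some
$L_O$, and therefore takes at most $r$ values on $A$. Consequently
$$ |A:A\cap G^0|\leq(6mr)^m. $$

Now let $N\leq G$ be finite and nilpotent, and let $A$ be a maximal abelian normal
subgroup of $N$. Then $A$ is its own centralizer in $N$. An element of $N$
permutes the characters in each list, and its action on $A$ is determined by the
images of $f_1,\ldots,f_m$. So $|N:A|\leq n^m$, and
\begin{equation} \label{f:nilp}
\log|N:N\cap G^0|=O(m(\cA)\log n).
\end{equation}

Some finite subgroup of $G$ meets every component \cite[Lemme 5.11]{BS}. It
follows that every nilpotent subgroup of $G/G^0$ is the image of a finite
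nilpotent subgroup of $G$. Indeed, in a minimal finite subgroup with the given
image, the kernel lies in the Frattini subgroup. Finally, Sabatini
\cite[Theorem 1]{Sab} proved, building on work of Pyber that uses the
classification of finite simple groups, that a finite group $F$ of order $\geq3$
has a nilpotent subgroup of order at least $|F|^{c/\log\log|F|}$, where $c>0$ is
absolute. Put $\lambda=\log|G:G^0|$. If $\lambda\geq2$, then (\ref{f:nilp}) gives
$\lambda/\log\lambda=O(m(\cA)\log n)$. Hence $\lambda=O(m(\cA)\log^2n)$.
\hfill $\square$

\paragraph{6. Sums of independent variables.} In this paragraph $\Lambda$ is any
abelian group. All random variables take finitely many values. We write $\bH$,
$\bI$ and $\bE$ for entropy, mutual information and expectation. If $X$ and $T$
are independent, then $\bI(X;X+T)=\bH(X+T)-\bH(T)$. This quantity cannot increase
when a further independent summand is added to $T$; its use along convolution
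powers goes back to \cite{KV}.

The first lemma says that once this quantity has nearly stopped decreasing, the
sum confines $X$ to a small box. Its last step is the familiar fact that popular
sums contain few dissociated elements (cf.\ \cite{SY}).

\begin{lemma} \label{l:fibre}
Let $X,T,T'$ be independent, where $T$ and $T'$ have the same law and take at most
$N$ values. Put $\Sigma=X+T+T'$, and suppose that
$\bI(X;X+T)-\bI(X;\Sigma)\leq\kappa$, where $\kappa>0$. Then for $0<\eta<1$ there
are boxes $P_z$, $z\in\Lambda$, of size $O(4^{\kappa/\eta}\log2N)$ such that
$X\in P_\Sigma$ with probability at least $1-\eta$.
\end{lemma}

{\em Proof.} We have
$$ \bI(X;T\mid\Sigma)=\bH(X\mid\Sigma)-\bH(X\mid X+T')\leq\kappa. $$
Let $\nu_z$ be the law of $T$ given $\Sigma=z$, and $\nu_{z,x}$ its law given
$\Sigma=z$ and $X=x$. Let $D(z,x)$ be the relative entropy of $\nu_{z,x}$ with
respect to $\nu_z$. Then $\bE D(\Sigma,X)\leq\kappa$. So
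$D(\Sigma,X)\leq\kappa/\eta$ with probability at least $1-\eta$.

Fix $z$ and put $f=\sqrt{\nu_z}$. The law $\nu_{z,x}$ is invariant under
$u\mapsto z-x-u$, since $T$ and $T'$ may be interchanged. Hence, by Jensen's
inequality,
$$ (f*f)(z-x)\geq\sum_{u}\nu_{z,x}(u)
\sqrt{\frac{\nu_z(u)\,\nu_z(z-x-u)}{\nu_{z,x}(u)\,\nu_{z,x}(z-x-u)}}
\geq2^{-D(z,x)}, $$
where $u$ runs over the support of $\nu_{z,x}$. It remains to bound $\dis(M)$ for
the set $M=\{w\mid(f*f)(w)\geq2^{-\kappa/\eta}\}$.

Let $w_1,\ldots,w_m\in M$ be dissociated, and put $\Phi(\chi)=\sum_i\chi(w_i)$ for
$\chi$ in the compact dual group. Rudin's inequality (see \cite{Sanders}) states
that $\|\Phi\|_p\leq C\sqrt{pm}$ for $p\geq2$, with an absolute constant $C$. The
function $|\widehat f|^2$ has integral $1$ and is bounded by $N$. Therefore
$$ m2^{-\kappa/\eta}\leq\int|\widehat f|^2|\Phi|
\leq\Bigl(\int|\widehat f|^2|\Phi|^p\Bigr)^{1/p}\leq CN^{1/p}\sqrt{pm}. $$
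Taking $p=2+\log N$ gives $m=O(4^{\kappa/\eta}\log2N)$. For $P_z$ take a box
containing $z-M$. \hfill $\square$
\medskip

We say that a random element $V$ of $\Lambda$ {\em locates $X$ within} $P$ if
always $X\in V+P$. The joint law of $X$ and $V$ is otherwise arbitrary. The next
lemma is a form of the greedy bound for minimum-entropy covers \cite{HK}.

\begin{lemma} \label{l:greedy}
Suppose that each value of $X$ has probability at least $1/n$, and that $V$
locates $X$ within a box $P$. Then some function $\widehat X$ of $X$ locates $X$
within $P$ and satisfies
$$ \bH(\widehat X)\leq\bI(X;V)+1+\log(1+\log n). $$
\end{lemma}

{\em Proof.} Choose translates $v_1+P,v_2+P,\ldots$ in turn, each covering as much
as possible of the probability not yet covered. Let $p_1\geq p_2\geq\ldots\geq1/n$
be the newly covered probabilities. If $X$ is first covered at step $l$, put
$\widehat X=v_l$ and $\tau=\lfloor\log(1/p_l)\rfloor$. Then
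$\bH(\widehat X)\leq\bE\tau+1$.

The values of $X$ in $v+P$ that have a given $\tau$ are all uncovered before the
first step with this $\tau$. So their total probability is at most $2^{-\tau}$.
Hence $\bI(X;V,\tau)\geq\bE\tau$. Finally, $\tau$ takes at most $1+\log n$ values.
\hfill $\square$
\medskip

We can now show that, after rounding by a small box, a difference of independent
variables nearly determines both of them. For $\Lambda={\mathbb F}_2^k$ a theorem
of this kind is due to Cohen and Zakharov \cite{CZ}. They pass to the quotient by
a subspace whose dimension is linear in the entropies, and they use the polynomial
Freiman--Ruzsa theorem. Our bound on the size is weaker, but it is uniform over
all abelian groups, and this uniformity is needed here.

\begin{prop} \label{pr:round}
Fix $0<\eps<1$, and let $n$ be large. Let $X_1,X_2,X_3$ be independent elements of
$\Lambda$, each value of each of them having probability at least $1/n$. Then
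there exist a $d$-box $Q$ with $\log n\leq d\leq n^\eps$, and functions $\ov X_i$
of $X_i$ with $X_i\in\ov X_i+Q$, that have the following property. If $i\ne j$ and
$V$ locates $\ov X_i-\ov X_j$ within a $10d$-box, then
$$ \bH(\ov X_i,\ov X_j\mid V)\leq\eps\log n. $$
\end{prop}

{\em Proof.} Put $\eta=\eps/8$. Let $h(d)$ be the minimum of $\sum_i\bH(\ov X_i)$
over all $d$-boxes $Q$ and all functions with $X_i\in\ov X_i+Q$. It is
non-increasing in $d$ and lies in $[0,3\log n]$. Define
$$ d_0=\lceil\log n\rceil,\qquad
d_{k+1}=\bigl\lceil d_k^2\,2^{C\sqrt{\log n}/\eta}\bigr\rceil, $$
where $C$ is a sufficiently large absolute constant. For some $k\leq3/\eta$ we
have $h(d_{k+1})\geq h(d_k)-\eta\log n$. Put $d=d_k$ and $d'=d_{k+1}$. Then
$d\leq2^{O_\eps(\sqrt{\log n})}\leq n^\eps$. Take $Q$ and $\ov X_i$ attaining
$h(d)$.

First observe that, for $X=\pm\ov X_i$,
\begin{equation} \label{f:single}
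\bH(X\mid V)\leq2\eta\log n\quad\mbox{if $V$ locates $X$ within a $(d'-d)$-box.}
\end{equation}
Indeed, take $\widehat X$ from Lemma~\ref{l:greedy}. Replacing $\ov X_i$ by
$\pm\widehat X$ gives an admissible choice for $h(d')$. So
$\bH(\widehat X)\geq\bH(X)-\eta\log n$, and (\ref{f:single}) follows for large
$n$.

Now let $X=\ov X_i$, $Y=-\ov X_j$, and let $V$ locate $X+Y$ within a $10d$-box $P$
with generators $f_1,\ldots,f_{10d}$. Put $\xi=\sum\xi_kf_k$, where the $\xi_k$
are independent and uniform on $\{1,\ldots,40d\,2^{10d}\}$. If $p$ is independent
of $\xi$ and takes values in a fixed translate of $P$, then lifting both variables
to coefficient vectors shows that
\begin{equation} \label{f:noise}
\bI(p;p+\xi)\leq10d\log\Bigl(1+\frac1{20d}\Bigr)\leq1.
\end{equation}
Let $T_l$ denote a sum of $l$ independent copies of $Y+\xi$, with $\xi$ independent
of $Y$, these copies being independent of everything else. It takes $2^{O(ld^2)}$
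values. Both summands of
$$ \fe(l)=\bI(X;X+T_l)+\bI(Y;Y+T_l) $$
are non-increasing in $l$, and $\fe(1)\leq2\log n$. So there is a power $l$ of $5$
with
$$ l\leq5^{\sqrt{\log n}},\qquad \fe(l)-\fe(5l)\leq\kappa:=2\sqrt{\log n}. $$

Put $U=X+T'$ and $W=Y+T''$, where $T'$ and $T''$ are copies of $T_{2l}$,
independent of each other and of $(X,Y,V)$. Then $\bI(X,Y;U,W)=\fe(2l)$, and
$$ \bI(X+Y;U+W)=\bI(X;X+Y+T_{4l})+\bI(Y;Y+T_{4l})\geq\fe(5l). $$
By (\ref{f:noise}), $\bI(X+Y;U+W\mid V)\leq1$. Given $X+Y$, the variables $V$ and
$U+W$ are independent. Hence
$$ \bI(V;U,W)\geq\bI(V;U+W)\geq\fe(5l)-1. $$
Given $(X,Y)$, the variables $V$ and $(U,W)$ are independent too. It follows that
\begin{equation} \label{f:W}
\bI(X;W\mid V)\leq\bI(X,Y;U,W\mid V)=\fe(2l)-\bI(V;U,W)\leq\kappa+1.
\end{equation}

Apply Lemma~\ref{l:fibre} to $Y$ and the two halves of $T''$. We get boxes $P_w$ of
size $O(4^{\kappa/\eta}ld^2)$ such that $Y\in P_W$ with probability at least
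$1-\eta$. By the choice of $C$, each $P+P_w$ lies in a $(d'-d)$-box. Put $V'=V$ if
$Y\in P_W$, and $V'=X$ otherwise. Conditionally on $W=w$, the law of $X$ is
unchanged, and $V'$ locates $X$ within $P+P_w$. So (\ref{f:single}) gives
$\bH(X\mid V',W)\leq2\eta\log n$. Also $\bH(V'\mid V,W)\leq1+\eta\log n$. Together
with (\ref{f:W}) this yields
$$ \bH(X\mid V)\leq3\eta\log n+\kappa+2\leq4\eta\log n. $$
The same argument applies with $X$ and $Y$ interchanged. \hfill $\square$

\paragraph{7. Long algorithms.} We return to the notation of paragraph~4. In this
and the next two paragraphs a diagonalizable subgroup $A\leq G$ is fixed. All
constants and thresholds are independent of $\cA$ and $A$.

\begin{prop} \label{pr:long}
Each list $M$ satisfies $\dis(M)\leq(r/n^2)\,2^{O(\sqrt{\log n})}$.
\end{prop}

{\em Proof.} Choose $j$ and $k$ independently and uniformly. Put $X=\beta_j$, and
let $T_l$ be a sum of $l$ independent copies of $-\gamma_k$. For some power $l$ of
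$2$ with $l\leq2^{\sqrt{\log n}}$ we have
$$ \bI(X;X+T_l)-\bI(X;X+T_{2l})\leq\sqrt{\log n}. $$
Apply Lemma~\ref{l:fibre} with $\eta=1/2$. Write
$X+T_{2l}=(\beta_j-\gamma_k)+T_{2l-1}$, and fix a suitable value of $T_{2l-1}$. We
obtain boxes $P_y$ of size $2^{O(\sqrt{\log n})}$ such that the sets
$$ \cG_y=\{(j,k)\mid\beta_j-\gamma_k=y,\ \beta_j\in P_y\} $$
satisfy $\sum_y|\cG_y|\geq n^2/2$.

Fix $i$ and $y$. To a tensor associate the matrix with rows $(j,k)\in\cG_y$ and
columns $(j',k')\in\cG_y$, whose entry is the coefficient of
$e_{ij}\otimes e_{j'k'}\otimes e_{ki}$. For $S(n,n,n)$ this is the identity
matrix. All these basis tensors have weight zero. So the sum of the orbit $O$ of
$a\otimes b\otimes c$ gives the matrix $(|O|\,a_{ij}c_{ki}b_{j'k'})$, of rank at
most $1$. It is zero unless
\begin{equation} \label{f:touch}
y\in y_O+L_O\quad\mbox{and}\quad\alpha_i\in P_y+x_O+L_O\,.
\end{equation}
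Thus at least $|\cG_y|$ orbits satisfy (\ref{f:touch}).

Sum this over all $y$ and over $m$ indices $i$ with distinct weights forming a
dissociated set. For a given $O$ there are $|O|$ admissible values of $y$. For
each of them there are $2^{O(\sqrt{\log n})}$ admissible indices $i$, by
(\ref{f:dis}). Hence $mn^2/2\leq r\,2^{O(\sqrt{\log n})}$. \hfill $\square$
\medskip

This estimate cannot give Theorem~\ref{th:opt} unless $\omega=2$. We therefore have
to compare $\cA$ with an optimal algorithm.

\paragraph{8. Half of the weights of a short algorithm.} We say that a box is
{\em heavy} if it contains at least $n/2$ members of each list, counted with
multiplicity.

\begin{prop} \label{pr:half}
Fix $0<\eps<1$. If $n$ is large and $r\leq n^{\omega+\eps}$, then there is a heavy
box of size at most $n^{170\eps}$.
\end{prop}

{\em Proof.} Choose $i,j,k$ independently and uniformly, and apply
Proposition~\ref{pr:round} to $\alpha_i,\beta_j,\gamma_k$. Let $Q$ be the resulting
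$d$-box and $X,Y,Z$ the rounded variables. Put
$$ \delta=\eps\log n,\qquad h=\bH(X)+\bH(Y)+\bH(Z). $$
If $L$ is a subgroup of order $\leq r$, then $L+10rQ$ lies in a $10d$-box. Thus:

\smallskip
$(*)$ given any data that determine a translate of $L+10rQ$ containing $Y-Z$, the
pair $(Y,Z)$ has conditional entropy at most $\delta$; and similarly for the other
two pairs.
\smallskip

Our aim is to show that $h$ is small. Let $I,J,K$ be the sets of indices that are
rounded to $X,Y,Z$, respectively. Then $\bE\log(|I||J||K|)=3\log n-h$.

For an orbit $O$, let $L_O^0$ be the subgroup generated by $L_O\cap8Q$. It lies in
$8rQ$. Every basis tensor kept by $\pi=\pi_{IJK}$ has weight in $6Q$. So
$L(\pi t)\leq L_O^0$ whenever $t\in O$ and $\pi t\ne0$. Given $X,Y,Z$, choose a
random orbit $O$ among those with nonzero projection, with probability
proportional to $|L_O^0|$. By (\ref{f:proj}) and (\ref{f:omega}),
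$$ \bH(O\mid X,Y,Z)\geq\frac\omega3(3\log n-h)-\bE\log|L_O^0|. $$
Since $\sum_O|L_O|=r$, Jensen's inequality gives
$\log r\geq\bH(O)+\bE\log|L_O|$. Put
$$ \ell=\bE\log|L_O:L_O^0|,\qquad g=\bH(X,Y,Z\mid O)-\ell. $$
Using $\bH(O)=\bH(O\mid X,Y,Z)+h-\bH(X,Y,Z\mid O)$, we obtain
\begin{equation} \label{f:count}
\log r\geq\omega\log n+\Bigl(1-\frac\omega3\Bigr)h-g.
\end{equation}
The number $g$ measures how many blocks one orbit can serve beyond what its size
accounts for. We shall prove that
\begin{equation} \label{f:gain}
3g\leq2\bH(X)+4\delta.
\end{equation}

As $O$ has nonzero projection, we can write
\begin{equation} \label{f:uv}
X-Y\in x_O+u+2Q,\qquad Y-Z\in y_O+v+2Q,
\end{equation}
where $u,v\in L_O$ are chosen as functions of $(X,Y,Z,O)$. The orbit $O$ and the
coset $v+L_O^0$ determine a translate of $10rQ$ containing $Y-Z$. By $(*)$ with
$L=0$, we get $\bH(Y,Z\mid O)\leq\ell+\delta$. Hence
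\begin{equation} \label{f:one}
\bH(X\mid Y,O)\geq\bH(X\mid Y,Z,O)\geq g-\delta.
\end{equation}

Let $(Y',Z',O')$ be a second sample of $(Y,Z,O)$, conditionally independent of the
first given $X$. Since $(Y,Z)$ is independent of $X$, it is independent of $O'$.
Let $L^1$ be the subgroup generated by $L_O\cap(L_{O'}+8Q)$. Then
$$ L_O^0\leq L^1\leq L_O,\qquad L^1\sse L_{O'}+8rQ. $$
We estimate the two indices in this chain of subgroups.

Fix the value of $O'$; this does not change the law of $(Y,Z)$. The orbit $O$ and
the coset $v+L^1$ determine a translate of $L_{O'}+10rQ$ containing $Y-Z$. So $(*)$
gives $\bH(Y,Z\mid O,O')\leq\bE\log|L_O:L^1|+\delta$. On the other hand,
conditional independence gives
$$ \bH(Y,Z\mid O,O')\geq\bH(Y,Z\mid X,O,O')=\bH(Y,Z\mid X,O)\geq g+\ell-\bH(X). $$
Therefore
\begin{equation} \label{f:two}
\bE\log|L_O:L^1|\geq g+\ell-\bH(X)-\delta.
\end{equation}

Next, compare the first relation in (\ref{f:uv}) with its primed version. For fixed
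$Y,O,Y',O'$, any two possible values of $u$ differ by an element of
$L_O\cap(L_{O'}+8Q)$. So the coset $u+L_O^0$ has at most $|L^1:L_O^0|$ possible
values. This coset and $O$ determine a translate of $10rQ$ containing $X-Y$. By
$(*)$,
$$ \bH(X\mid Y,O,Y',O')\leq\bE\log|L^1:L_O^0|+\delta. $$
Conditional independence also gives $\bI(X;Y,O,Y',O')\leq2\bI(X;Y,O)$, that is,
$\bH(X\mid Y,O,Y',O')\geq2\bH(X\mid Y,O)-\bH(X)$. With (\ref{f:one}) we get
\begin{equation} \label{f:three}
\bE\log|L^1:L_O^0|\geq2g-\bH(X)-3\delta.
\end{equation}
The left sides of (\ref{f:two}) and (\ref{f:three}) add up to $\ell$. This proves
(\ref{f:gain}).

The choice of $O$ and the definition of $g$ are invariant under the cyclic shift.
So (\ref{f:gain}) holds for $Y$ and $Z$ also, whence $g\leq2h/9+4\delta/3$. By
(\ref{f:94}), $1-\omega/3-2/9\geq1/36$. Thus (\ref{f:count}) becomes
$$ \log r\geq\omega\log n+\frac h{36}-\frac43\delta, $$
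and so $h\leq84\eps\log n$.

By Markov's inequality, with probability at least $1/2$ the variable $X$ takes a
value whose probability is at least $n^{-168\eps}$. There are at most
$n^{168\eps}$ such values. The same holds for $Y$ and $Z$. Adjoining all these
values to the generators of $Q$, we obtain a heavy box of size at most
$n^\eps+3n^{168\eps}\leq n^{170\eps}$. \hfill $\square$

\paragraph{9. The remaining weights.} Put $\Delta=\Delta(\cA)$, and let $Q$ be a
heavy $d$-box. Let $I_0,J_0,K_0$ be the sets of indices whose weights lie in $Q$,
and put
$$ u=\max(n-|I_0|,\ n-|J_0|,\ n-|K_0|). $$
Suppose that $u>0$, and write $\pi=\pi_{I_0J_0K_0}$. An orbit $O\ni t$ is called
{\em inner} if $\pi t\ne0$ and $L(\pi t)=L_O$, and {\em outer} otherwise. Let $r'$
be the total number of terms in outer orbits. An index is {\em far} if its weight
is not in $9rQ$.

\begin{lemma} \label{l:outer}
(1) $r'\leq2\Delta+6R(u,n,n)$.

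(2) If $I$ consists of far indices of the first list, then $\pi_{IJ_0K_0}$
annihilates all terms of inner orbits.
\end{lemma}

{\em Proof.} An outer orbit contributes at most half of its size to
(\ref{f:proj}). So $R(|I_0|,|J_0|,|K_0|)\leq r-r'/2$. By subadditivity,
$$ r-\Delta=R(n)\leq R(|I_0|,|J_0|,|K_0|)+3R(u,n,n), $$
and (1) follows.

Let $a\otimes b\otimes c$ belong to an inner orbit $O$. Then $L_O$ is generated by
elements of $6Q$, and $x_O$ can be chosen in $2Q$. So all weights of $a$ lie in
$(6r+2)Q$. If $a_{ij}\ne0$ and $j\in J_0$, then $\alpha_i\in(6r+3)Q\sse9rQ$. This
proves (2). \hfill $\square$
\medskip

The next lemma shows that the outer terms must pay separately for groups of rows
whose weights are far apart.

\begin{lemma} \label{l:add}
Let $I_1,\ldots,I_q$ be sets of far indices of the first list. Suppose that
$\alpha_i-\alpha_{i'}\notin8rQ$ whenever $i\in I_p$, $i'\in I_{p'}$ and $p\ne p'$.
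Then
$$ \sum_{p=1}^qR(|I_p|,|J_0|,|K_0|)\leq r'. $$
\end{lemma}

{\em Proof.} Put $I=\bigcup I_p$ and $\rho=\pi_{IJ_0K_0}$. By
Lemma~\ref{l:outer}(2), the $\rho$-images of the outer terms add up to
$\rho(S(n,n,n))$.

Consider an outer orbit $O$ with nonzero image, and let $b$ be the middle factor of
the image of one of its terms. The differences of weights of $b$ lie in
$L_O\cap4Q$. They generate a subgroup $L\sse4rQ$, which does not depend on the
term. Let $B\leq A$ be the common kernel of the characters in $L$. Then $B$ acts on
$b$ by scalars.

Split $O$ into $B$-orbits. The image of the sum of a $B$-orbit of size $k$ is the
product of one such middle factor $b$ and a tensor $\theta$ in the first and third
factors, of rank at most $k$. This product is $B$-invariant, so its weights lie in
$L$. Suppose that $e_{ij}\otimes e_{hi'}$ occurs in $\theta$ and $e_{j'h'}$ occurs
in $b$. Then
$$ (\alpha_i-\alpha_{i'})+(\beta_{j'}-\beta_j)+(\gamma_h-\gamma_{h'})\in L, $$
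whence $\alpha_i-\alpha_{i'}\in(4r+4)Q\sse8rQ$. So $i$ and $i'$ lie in the same set
$I_p$. In other words, $\theta$ is a block diagonal matrix with blocks
$\theta_1,\ldots,\theta_q$, and the ranks of these blocks add up to at most $k$.

For fixed $p$, the products of $b$ and $\theta_p$, taken over all $B$-orbits in all
outer orbits, add up to $\pi_{I_pJ_0K_0}(S(n,n,n))$. So $R(|I_p|,|J_0|,|K_0|)$ is
at most the sum of the ranks of all the $\theta_p$. It remains to sum over $p$.
\hfill $\square$

\begin{prop} \label{pr:step}
Fix $\eps>0$, and let $n$ be large.

(1) If $R(u,n,n)<\Delta$, then each list $M$ satisfies
$$ \dis(M)=O\bigl((d+\log n)^2(1+\Delta/n^2)\bigr). $$

(2) If $R(u,n,n)\geq\Delta$, then some box of size $d+O(\log n)$ contains $Q$ and
at least $n^{-5\eps}u$ members of the lists that lie outside $Q$.
\end{prop}

{\em Proof.} (1) By Lemma~\ref{l:outer}(1), $r'\leq8\Delta$. The weights in $9rQ$
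contribute $O((d+\log n)^2)$ to $\dis(M)$, by (\ref{f:dis}). Take $m$ far indices
of the first list whose weights are distinct and form a dissociated set. For each
of them, the projection $\pi_{\{i\}J_0K_0}$ of $S(n,n,n)$ has rank
$|J_0||K_0|\geq n^2/4$. So at least $n^2/4$ terms survive this projection, and they
are all outer. A term of $O$ can survive only if $\alpha_i\in Q+x_O+L_O$. By
(\ref{f:dis}), this holds for $O((d+\log n)^2)$ of the chosen indices. Hence
$mn^2=O((d+\log n)^2\Delta)$, as required.

(2) Now $r'\leq8R(u,n,n)$. We may assume that $u=n-|I_0|$. Let $F$ be the set of
far indices of the first list. If $|F|\leq u/2$, then a box containing $9rQ$ has
the required property. So let $|F|>u/2$.

We split off clusters from $F$ by the usual ball-growing procedure (cf.\
\cite{Awer}). Choose a remaining index $i_0$, and let $B_l$ be the set of remaining
indices with weights in $\alpha_{i_0}+8rlQ$, where $l=0,1,\ldots$. For some
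$l\leq\log n$ we have $|B_{l+1}|\leq2|B_l|$. Declare $B_l$ a cluster, delete
$B_{l+1}$, and repeat until no index remains. The resulting clusters
$I_1,\ldots,I_q$ satisfy the hypothesis of Lemma~\ref{l:add}. Their cardinalities
$u_p$ satisfy $u_p\leq u$ and $\sum u_p\geq u/4$.

Since $|J_0|,|K_0|\geq n/2$, we have $R(u_p,n,n)\leq4R(u_p,|J_0|,|K_0|)$. So
Lemma~\ref{l:add} gives
$$ \sum_pR(u_p,n,n)\leq32R(u,n,n). $$
By Lemma~\ref{l:convex}, $\sum_p(u_p/u)^{3/4}\leq32n^\eps$. For
$\mu=\max_pu_p/u$ it follows that
$$ \frac14\leq\sum_p\frac{u_p}u\leq32n^\eps\mu^{1/4}. $$
Thus $\mu\geq n^{-5\eps}$ for large $n$. The weights of the largest cluster lie in a
translate of $8r\lfloor\log n\rfloor Q$. This translate and $Q$ lie in a common box
of size $d+O(\log n)$. \hfill $\square$

\paragraph{10. Proof of the theorems.} We prove Theorem~\ref{th:main}(1), which
contains Theorem~\ref{th:opt}. Fix a small $\eps>0$, let $n$ be large, and let
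$A\leq G$ be diagonalizable. We claim that each list $M$ satisfies
\begin{equation} \label{f:final}
\dis(M)\leq n^{350\eps}(1+\Delta/n^2).
\end{equation}

If $\Delta\geq R(n)$, then $r\leq2\Delta$, and (\ref{f:final}) follows from
Proposition~\ref{pr:long}.

If $\Delta<R(n)$, then $r<2R(n)\leq n^{\omega+\eps}$. Proposition~\ref{pr:half}
gives a heavy box of size at most $n^{170\eps}$. Enlarge it by
Proposition~\ref{pr:step}(2) as long as $u>0$ and $R(u,n,n)\geq\Delta$. The box
remains heavy. At most $3u$ members of the lists lie outside it, so each step
multiplies their number by at most $1-n^{-5\eps}/3$. Hence the process stops after
$O(n^{5\eps}\log n)$ steps, with a box of size $O(n^{170\eps})$. If then $u=0$,
inequality (\ref{f:final}) follows from (\ref{f:dis}). Otherwise it follows from
Proposition~\ref{pr:step}(1).

Thus $m(\cA)\leq3n^{350\eps}(1+\Delta/n^2)$. As $\eps$ is arbitrary,
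Proposition~\ref{pr:red} gives statement~(1).

To prove (2), put $m=\lfloor\Delta/n^2\rfloor$, so that $m<n$. Take the $mn^2$ terms
$e_{ij}\otimes e_{jk}\otimes e_{ki}$ with $i\leq m$. Add to them a decomposition of
minimal length of the copy of $S(n-m,n,n)$ formed by the remaining values of $i$.
We get an algorithm $\cA$ of length at most $R(n)+mn^2\leq R(n)+\Delta$. The
permutations of the first $m$ values of $i$ are automorphisms of $\cA$, and they
act faithfully on its terms. Therefore
$$ s(\cA)\geq\log m!\geq m-1\geq\Delta/n^2-2. \eqno{\square} $$

\end{document}
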